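# Scheduling Non-Preemptive Flexible Loads Without Knowing the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how well an aggregator can schedule non-preemptive electric loads if it knows only that the cost of supply is convex, nondecreasing, and the same in every period. For preemptive loads nothing is lost, because the profile with the least sum of squares is optimal for every such cost. Davoudi, Chen, and Qin extend this quadratic surrogate to non-preemptive loads under an additional assumption on the cost. We study what happens without that assumption. Over $T$ periods, the worst-case ratio between the surrogate's peak and the optimal peak is $\Theta(\log^2T/\log\log T)$. We give a polynomial-time algorithm that avoids this growth. Its load, divided by $\gamma+\varepsilon$, costs no more than the optimum for all such costs at once, up to an additive term independent of the number of loads. Here $\gamma\approx3.591$ solves $\gamma\ln\gamma=\gamma+1$. No scheduling rule can guarantee a factor below $e$. When loads may have arbitrary sets of starting times, $\gamma$ is the best possible factor.

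## I. Introduction

An aggregator of flexible loads often has to commit to a schedule before it knows what serving that schedule will cost. The expected cost may depend on renewable generation whose distribution is unavailable. The same schedule may also be judged by network losses, by a demand charge, and by the energy drawn above a contracted level.

For *preemptive* loads, one flattest profile minimizes all of these objectives. Davoudi, Chen, and Qin [1] use this idea for *non-preemptive* loads, which run without interruption once started. Their modified relaxation-adjustment-rounding (RAR) algorithm replaces an unknown cost $\sum_t\psi(L(t))$ by $\sum_tL(t)^2$. They prove that it is near optimal when $\psi'$ has a generalized monotonicity property. They also report, with some surprise, that it performs well in an experiment where the property fails.

The property is restrictive. It requires sums of values of $\psi'$ to be ordered in the same way as the sums of their arguments. As soon as a job lasts two periods, this gives $\psi'(x)+\psi'(y)=2\psi'((x+y)/2)$, so $\psi$ is itself quadratic. Two questions therefore remain. How much can the quadratic surrogate lose on other costs? And does any single non-preemptive schedule serve all convex costs well?

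### A. Related literature

Gan, Topcu, and Low [2] show that optimal preemptive charging profiles do not depend on the convex cost. This is closely related to Fujishige's theory of lexicographically optimal polymatroid bases [3]. Beaude, Lasaulce, and Hennebel [4] prove a similar invariance for a continuum of identical non-preemptive loads, under conditions on the background load. They give an example where invariance fails, but do not bound the resulting loss.

For general non-preemptive jobs, Liu, Liu, and Wong [5] give online algorithms for power costs and for the peak. Measured in the corresponding norms, their ratios are logarithmic in the ratio of the longest to the shortest duration. Work on machine minimization [6], [7] treats the peak as a known objective and addresses the indivisibility of jobs. The loss studied here is present even when jobs are arbitrarily small.

Simultaneous guarantees are known in load balancing. For restricted assignment, which corresponds to single-period jobs, Azar et al. [8] obtain a factor of 2 for all $\ell_q$ norms. Goel and Meyerson [9] extend this to all symmetric norms, and we use their framework of approximate majorization. Chakrabarty and Swamy [10] approximate the best simultaneous factor of a given instance on unrelated machines, where that factor can be unbounded. We know of no earlier constant bound for non-preemptive jobs with general durations and windows.

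Several of our tools are borrowed. Averaging over shifted geometric sequences, and the optimization that produces $\gamma$, come from Goemans and Kleinberg's work on minimum latency [11]. The weights in our lower bound are modeled on those for online bidding [12]. Rounding a vertex solution is standard [13].

### B. Organization and contributions

Section II states the model and Section III the algorithm. Section IV gives the main guarantees and lower bounds, and Section V gives two extensions. Proofs are in the appendices. The contributions are as follows.

(a) We compute in polynomial time one schedule that is within a load factor $\gamma+\varepsilon$ of optimal for every nondecreasing convex cost and every symmetric norm, up to a rounding term (Theorem 1 and Corollary 1).

(b) We show that no factor below $e$ is possible (Theorem 2), and that $\gamma$ is optimal for arbitrary sets of starting times (Theorem 4).

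(c) We determine the worst-case peak ratio of the quadratic surrogate up to constants (Theorem 3). For each fixed finite $q$, we show that its $\ell_q$ ratio is bounded (Theorem 5).

**Table I. Guarantees for schedules computed without the cost**

| Reference | Jobs | Objectives | Guarantee |
|---|---|---|---|
| [2] | Preemptive | Convex costs | Exact |
| [4] | Identical, restricted background load | Convex costs | Exact for a continuum |
| [8], [9] | Single-period | Symmetric norms | Factor 2 |
| [1] | Non-preemptive | Quadratic, unless all jobs are single-period | Rounding term only |
| This paper | Non-preemptive | Nondecreasing convex costs, symmetric norms | Load factor $\gamma+\varepsilon$, plus rounding term |

## II. Model

We use the rectangular load model of [1], with jobs $j=1,\dots,J$ and periods $t=1,\dots,T$.

**Notations:** Period $t$ is the interval $[t-1,t]$. A load vector is also viewed as a step function that vanishes outside $[0,T]$. We write $|I|$ for the length of an interval, $x_+$ for $\max(x,0)$, and $\log$ for $\log_2$.

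### A. Non-preemptive jobs

Job $j$ has power $p_j>0$, integer duration $d_j$, and a window in $[0,T]$ with integer endpoints and length at least $d_j$. A *placement* of $j$ is a subinterval of its window with integer endpoints and length $d_j$. The total energy is $E=\sum_jp_jd_j$.

A *relaxed schedule* gives the placements of each job weights $s_j(I)\ge0$ with $\sum_Is_j(I)=1$. Its load is
$$L=\sum_{j,I}p_js_j(I)\mathbf 1_I,$$
and we call any such $L$ a *relaxed load*. The schedule is *integral* if every weight is 0 or 1. A pair $(j,I)$ with $s_j(I)>0$ is a *piece*. It has *height* $p_js_j(I)$ and *energy* $p_js_j(I)d_j$.

### B. Cost model

The cost is $\Phi_\psi(L)=\sum_t\psi(L(t))$, where $\psi$ is convex, nondecreasing, and unknown. An example is the expected shortfall $\psi(x)=\mathbb E(x-R)_+$ against a stationary renewable supply $R$.

The least energy that must be drawn above a level $\lambda\ge0$ is
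$$H(\lambda)=\min_{L\text{ relaxed}}\ \sum_t(L(t)-\lambda)_+ . \tag{1}$$
This is a linear program, and $H$ is nonincreasing.

### C. Cost-oblivious scheduling problem

A load $L$ is *$\alpha$-universal* if
$$\sum_t\big(L(t)/\alpha-\lambda\big)_+\le H(\lambda)\qquad\text{for all }\lambda\ge0. \tag{2}$$
The following classical result explains the definition. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Lemma 1 (Weak majorization [14, Ch. 4]).** *For $x,y\in\mathbb R_+^T$, the following are equivalent:*

1. *$\sum_t(x_t-\lambda)_+\le\sum_t(y_t-\lambda)_+$ for all $\lambda\ge0$;*
2. *$\Phi_\psi(x)\le\Phi_\psi(y)$ for all nondecreasing convex $\psi$;*
3. *$\|x\|\le\|y\|$ for all symmetric norms.*

Thus an $\alpha$-universal load is within a factor $\alpha$ of optimal in every symmetric norm, including the peak. For a general cost, the factor applies to the load inside $\psi$. We seek the smallest $\alpha$ that can be achieved on every instance.

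## III. Relaxation-Layering-Rounding Algorithm

The relaxation-layering-rounding (RLR) algorithm has two parameters, an integer $n$ and a rational $\rho>1$. Put
$$r=\rho^n,\qquad \lambda_k=\rho^k\frac{E}{2T},\quad k=0,1,\dots$$

*1) Relaxation:* For each level $\lambda_k$ that is needed, solve (1). Let $g^k$ be the optimal load found.

*2) Trimming:* Visit the pieces of that solution once, in any order. Lower the weight of each as far as possible, keeping it nonnegative and keeping the load at least $\min(g^k,\lambda_k)$ in every period. The remaining weights $c_j^k(I)$ form a partial schedule, whose load we denote by $C^k$.

**Example 1 (Trimming).** Three inflexible jobs of power 1 occupy periods $\{1,2\}$, $\{2,3\}$, and $\{2\}$, so the load is $(1,3,1)$. At level 1, trimming keeps the first two jobs and discards the third. The remaining load is $(1,2,1)$.

*3) Layering:* Split the levels into $n$ *ladders* according to $k \bmod n$. Each ladder fills every job from its partial schedules, starting at the lowest level. The results are then averaged.

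> **Algorithm 1: Layering**
>
> For $u=0,\dots,n-1$, set $s^u=0$ and $k=u$. While some job has total weight below 1 in $s^u$:
>
> 1. For each job $j$, add $\theta_jc_j^k$ to $s_j^u$, using the largest $\theta_j\in[0,1]$ that keeps $\sum_Is_j^u(I)\le1$.
> 2. Increase $k$ by $n$.
>
> Output $\bar s=\frac1n\sum_us^u$ and its load $\bar L$.

*4) Rounding:* Find a vertex of the polytope of relaxed schedules with load $\bar L$. Give each job that is fractional at this vertex any one of its placements. Denote the resulting load by $L^{\mathrm I}$.

## IV. Performance of the RLR algorithm

### A. Analysis of the RLR algorithm

**Theorem 1 (Universal schedule).** *For every $\varepsilon\in(0,1)$, the parameters can be chosen so that $\bar L$ is $(\gamma+\varepsilon)$-universal on every instance. The algorithm solves $O(\varepsilon^{-1}\log 2T)$ linear programs, each with $O(JT)$ variables and constraints.*

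**Corollary 1 (Integral schedule).** *Let $\alpha=\gamma+\varepsilon$. For every nondecreasing convex $K$-Lipschitz $\psi$ and every relaxed load $L$,*
$$\Phi_\psi(L^{\mathrm I}/\alpha)\le\Phi_\psi(L)+\frac{KT}{\alpha}\max_jp_jd_j .$$
*For every symmetric norm in which the coordinate vectors have norm 1,*
$$\|L^{\mathrm I}\|\le\alpha\|L\|+T\max_jp_jd_j .$$

As in [1], the additive term does not grow with the number of jobs. The proof rests on three lemmas. The first is a weighted form of the fact that a minimal cover by intervals covers no point more than twice.

**Lemma 2 (Overlap).** *Suppose each piece in a family covers some period in which the load of the family is at most $\lambda$. Then that load is at most $2\lambda$ in every period.*

**Lemma 3 (Trimming).** *We have $C^k\le2\lambda_k$ and*
$$\sum_t(C^k(t)-\lambda_k)_+ +\sum_t\big(g^k(t)-C^k(t)\big)=H(\lambda_k).$$

**Lemma 4 (One ladder).** *Let $L^u$ be the load of $s^u$. For every $k\equiv u\pmod n$,*
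$$\sum_t\Big(L^u(t)-\frac{r+1}{r-1}\lambda_k\Big)_+\le H(\lambda_k).$$

### B. Necessity of a constant loss

**Theorem 2 (Lower bound).** *For every $\alpha<e$, there is an instance in which no relaxed load is $\alpha$-universal.*

No amount of computation avoids this loss. Randomization does not help either: if a random load satisfies (2) in expectation, its mean satisfies (2) by Jensen's inequality. The comparison schedules in the proof have rational weights, so they become integral when each job is split into enough identical smaller jobs. The bound therefore also holds against integral optima in large populations.

### C. Necessity of replacing the quadratic surrogate

Let $L^{\mathrm Q}$ be the unique relaxed load minimizing $\sum_tL(t)^2$. This is the load that the modified RAR algorithm of [1] computes before rounding.

**Theorem 3 (Peak of the quadratic surrogate).** *Over all instances with horizon $T$,*
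$$\sup\ \frac{\|L^{\mathrm Q}\|_\infty}{\min_{L\text{ relaxed}}\|L\|_\infty}=\Theta\!\left(\frac{\log^2T}{\log\log T}\right).$$
*In the instances giving the lower bound, both $L^{\mathrm Q}$ and the comparison load come from integral schedules.*

Replicating every job preserves the ratio, so a large population does not remove this loss. In particular, there is no constant $\alpha$ for which $L^{\mathrm Q}$ is always $\alpha$-universal.

The two factors in the bound have separate origins. Normalize the optimal peak to 1. We show that pieces whose durations agree to within a factor $\log T$ contribute $O(\log T)$ to any one period. There are $O(\log T/\log\log T)$ such bands of durations. The lower bound stacks that many contributions, each of order $\log T$, in a single period.

## V. Extensions

### A. Arbitrary sets of starting times

A job may be available in several separate windows, or may start only at shift changes. To model this, let its placements be any nonempty set of intervals of length $d_j$ with integer endpoints. The RLR algorithm applies unchanged, and its constant is then optimal.

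**Theorem 4 (Exact factor).** *With arbitrary sets of starting times, Theorem 1 and Corollary 1 continue to hold. For every $\alpha<\gamma$, some instance has no $\alpha$-universal relaxed load.*

### B. Power costs

The quadratic surrogate behaves better on costs of fixed degree than on the peak. This gives partial support to the experimental observation in [1].

**Theorem 5 (Quadratic surrogate in $\ell_q$).** *For $1<q<\infty$ and every relaxed load $L$,*
$$\|L^{\mathrm Q}\|_q\le e\,q\,4^{q-1}\|L\|_q .$$
*This also holds with arbitrary sets of starting times.*

## VI. Concluding remarks

Non-preemption destroys the cost independence of optimal load profiles, but the unavoidable loss is only a constant load factor. The quadratic surrogate does not achieve a constant factor, while layering trimmed solutions at geometric levels does.

For arbitrary sets of starting times the best factor is $\gamma$. For one window per job we have shown only that it lies in $[e,\gamma]$, and its exact value remains open. Our lower bounds use long horizons and widely separated durations, so they do not predict performance on a typical day-ahead instance. Time-varying load shapes are another direction for further work.

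## Appendix A: Proofs for Section IV

**Proof of Lemma 2.** Call a period *low* if the family's load there is at most $\lambda$. A piece covering period $t$ also covers a low period. Being an interval, it covers either the last low period at or before $t$ or the first at or after $t$. Each of these two groups has total height at most $\lambda$. ∎

**Proof of Lemma 3.** If a piece keeps positive weight, its reduction was stopped by a period that it covers and in which the load equals $\min(g^k,\lambda_k)$. Later steps do not raise the load, so Lemma 2 gives $C^k\le2\lambda_k$.

Since $\min(g^k,\lambda_k)\le C^k\le g^k$, we have $\min(C^k,\lambda_k)=\min(g^k,\lambda_k)$. Hence $(C^k-\lambda_k)_++(g^k-C^k)=(g^k-\lambda_k)_+$. Summing over $t$ gives the identity. ∎

**Proof of Lemma 4.** The levels before $k$ in the ladder contribute at most $2\lambda_k\sum_{i\ge1}r^{-i}=2\lambda_k/(r-1)$ to each period. Level $k$ contributes at most $C^k$.

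After level $k$, the missing weight of job $j$ is at most $1-\sum_Ic_j^k(I)$. The later levels therefore contribute total energy at most $\sum_t(g^k(t)-C^k(t))$. Since $1+2/(r-1)=(r+1)/(r-1)$, the claim follows from Lemma 3. ∎

**Proof of Theorem 1.** Because $(\gamma+1)/\ln\gamma=\gamma$, we can choose $n=O(1/\varepsilon)$ and a rational $\rho$ near $\gamma^{1/n}$ such that
$$\rho\,\frac{r+1}{\ln r}\le\alpha:=\gamma+\varepsilon .$$
Once $\lambda_k\ge E$, trimming removes nothing and every job is completed. Each ladder thus uses $O(\log2T)$ levels.

Suppose $\lambda\ge\lambda_0$. The first $n$ levels that are at least $\lambda$ belong to different ladders, and they are at most $\rho\lambda,\dots,\rho^n\lambda$, respectively. The mean of their thresholds in Lemma 4 is at most
$$\frac{r+1}{r-1}\cdot\frac{\lambda}{n}\sum_{i=1}^n\rho^i=\frac{\rho(r+1)}{n(\rho-1)}\lambda\le\alpha\lambda ,$$
where we used $n(\rho-1)\ge\ln r$. Convexity of $x_+$ and monotonicity of $H$ give $\sum_t(\bar L(t)-\alpha\lambda)_+\le H(\lambda)$, which implies (2).

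If $\lambda<\lambda_0$, then $H(\lambda)\ge E-\lambda T\ge E/2$. The left side of (2) is at most $E/\alpha\le E/2$. ∎

**Proof of Corollary 1.** The polytope in the rounding step is defined by nonnegativity and $J+T$ equations. A vertex has at most $J+T$ positive entries, so at most $T$ jobs are fractional. Therefore $L^{\mathrm I}\le\bar L+\Delta$ for some $\Delta\ge0$ with $\|\Delta\|_1\le T\max_jp_jd_j$. Apply Theorem 1 and Lemma 1, together with the Lipschitz bound or the triangle inequality. ∎

**Proof of Theorem 2.** The construction has a parameter $\kappa\in\{1,2\}$. The case $\kappa=1$ uses windows and proves this theorem. The case $\kappa=2$ uses general sets of starting times and is needed for Theorem 4.

*1) Parameters.* The root of $\ln R=1+(\kappa-1)/R$ is $e$ for $\kappa=1$ and $\gamma$ for $\kappa=2$. We can choose an integer $m$ and a rational $\rho>1$ so that $R=\rho^m$ is below this root, is as close to it as desired, and satisfies $m(\rho-1)<1+(\kappa-1)/R$. Define
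$$V=\frac{1-1/R}{\kappa}+\frac1R,\qquad w_k=\frac{(\rho-1)\rho^{-k}}{\kappa V}\ \ (1\le k\le m),\qquad w_\infty=\frac1{RV}.$$
The weights are rational and sum to 1. They satisfy
$$\kappa\sum_{k=l+1}^mw_k+w_\infty=\frac{\rho^{-l}}V\quad(0\le l\le m),\qquad \eta:=\sum_{k=1}^mw_k\rho^k<1. \tag{3}$$
Let $N$ be a common denominator of the weights. Take large integers $n$ and $K$, and then a large multiple $\Gamma$ of $2NK$.

*2) Instance.* A *host of class $c$*, for $0\le c\le n+m$, is an interval of length $\ell_c=\Gamma^{n+m+1-c}$. The horizon is a host of class 0. A host of class $c>n$ has no job of its own and is called a *probe of class $c$*.

A host of class $c\le n$ has one job, of power $N\rho^c/V$. The host is cut into $N$ equal *sites*, of which $Nw_k$ have type $k$, for $k\in\{1,\dots,m,\infty\}$. The construction continues recursively as follows.

- If $\kappa=1$, the job's window is the host and its duration is the length of a site. Cut each site into $K$ equal blocks. In a site of type $\infty$, each block is a probe of class $c$. In a site of finite type $k$, each block contains one host of class $c+k$. Call the sites *basic placements*.
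- If $\kappa=2$, the job's duration is half the length of a site. It has one placement in each site of type $\infty$, and that placement is a probe of class $c$. It has two placements in each site of finite type $k$, and their intersection is a host of class $c+k$. All these placements are *basic*.

Call the probes and hosts just created the *cells* of the parent host. A fraction $w_k$ of the cells lie in sites of type $k$. Every placement of the job contains at least a fraction $(1-1/K)/N$ of the cells: it contains at least $K-1$ whole blocks if $\kappa=1$, and one cell if $\kappa=2$.

*3) Comparison schedules.* Fix $0\le i\le n+m$. For a job of class $c\le i$, let $l=\min(i-c,m)$. Put height $\rho^{c+l}$ on every basic placement in the sites of type greater than $l$. By (3), these heights sum to the job's power. Place the other jobs arbitrarily.

Consider a period outside all hosts of class greater than $i$. The hosts containing it form a chain. In each host other than the innermost, of class $c$ say, the period lies in a site of finite type at most $i-c$, and that site is unused. The job of the innermost host, if there is one, covers the period with at most one piece. The load in this period is therefore at most $\rho^i$.

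The number of hosts and the total power do not depend on $\Gamma$, and hosts of class greater than $i$ have length at most $\ell_i/\Gamma$. Hence $H(\rho^i)\le B\ell_i/\Gamma$ for some $B$ independent of $\Gamma$ and $i$.

A probe $P$ of class $i$ has length at least $\ell_i/(2NK)$. If $L$ is $\alpha$-universal, then (2) gives
$$\frac1{|P|}\int_PL\le\alpha\Big(\rho^i+\frac{2NKB}\Gamma\Big). \tag{4}$$

*4) A random probe.* Start at the horizon and repeatedly enter a uniformly random cell, until a probe is reached. Let $c^*$ be its class and let $t$ be a uniform point in it. Let $S\ge1$ be the expected sum of $\rho^c$ over the visited hosts of class $c\le n$.

Given that such a host is visited, each placement of its job contains $t$ with probability at least $(1-1/K)/N$. Every relaxed load thus satisfies
$$\mathbb E\,L(t)\ge(1-1/K)\,S/V .$$

At each of these hosts, the next cell has type $\infty$ with probability $w_\infty$. So the event $c^*\le n$ contributes $w_\infty S$ to $\mathbb E\rho^{c^*}$. For the other event, let $X_g=\rho^c$ if step $g$ enters a host of class $c$, and let $X_g=0$ otherwise. By (3), $\mathbb EX_g\le\eta^g$. Reaching a class above $n$ takes more than $n/m$ steps, so the event $c^*>n$ contributes at most $\eta^{n/m}/(1-\eta)$.

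Averaging (4) and dividing by $S$ gives
$$\frac{1-1/K}{V}\le\alpha\left(\frac1{RV}+\frac{\eta^{n/m}}{1-\eta}+\frac{2NKB}{\Gamma}\right).$$
For any $\alpha<R$, this fails when $K$ and $n$, and then $\Gamma$, are large enough. ∎

**Proof of Theorem 3.** By first-order optimality, a relaxed schedule with load $f$ minimizes the sum of squares if and only if
$$\int_If\le\int_{I'}f\quad\text{for every piece }(j,I)\text{ and every placement }I'\text{ of }j. \tag{5}$$

*1) Upper bound.* Fix such a schedule, and scale the powers so that the optimal peak is 1. A schedule of peak 1 must fit every job inside its window. Hence, for every interval $U$,
$$\text{the pieces whose windows lie in }U\text{ have total energy at most }|U|. \tag{6}$$

Let $Z=[z_0,z_1]$ be an interval that meets $[0,T]$, with integers $z_0<z_1$. Write $f_Z$ for the load of the pieces that do not contain $Z$. The remaining load $f-f_Z$ is constant and maximal on $Z$, and it does not increase as one moves away from $Z$.

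A *right ledge of level $\pi$* is a pair $(Z,v)$, with $v\in[0,T]$ an integer, such that
$$v-z_1\ge|Z|\qquad\text{and}\qquad\int_y^v(f_Z-\pi)\ge0\ \text{ for all }y\in Z .$$
Its *extent* is $v-z_0$. Left ledges are defined by reflection. Every extent lies in $[2,2T]$.

**Lemma 5 (Growth of ledges).** *If there is a ledge of level $\pi>16$ and extent $\ell$, then there is one of level $\pi-16$ and extent at least $2\ell$. Consequently, every ledge has level at most $\Lambda:=16(1+\log T)$.*

*Proof.* By symmetry, take a right ledge $(Z,v)$. Put
$$\pi'=\pi-16,\qquad G(t)=\int_{z_0}^t(f_Z-\pi'),\qquad\theta=\max_ZG .$$
Since $v-z_1\ge\ell/2$, we have $G(v)\ge\theta+8\ell$. Call a piece on $[a,b]$ *rising* if $a>z_0$ and $G(b)>\max(\theta,G(a))$. A rising piece does not contain $Z$, and it has $b>z_1$.

We claim that the rising pieces have total energy at least $8\ell$. Suppose not. Remove them from $f_Z$ to obtain a load $F$, and put $G_0(t)=\int_{z_0}^t(F-\pi')$. On $[z_0,\infty)$, the difference $G-G_0$ is nonnegative, nondecreasing, and less than $8\ell$.

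Let $A$ be the set of integers $t\ge z_0$ with $G_0(t)>\theta$. This set contains $v$ and is disjoint from $Z$. It is finite because $\pi'>0$. For a maximal run $\{x,\dots,y\}$ of consecutive integers in $A$, the loads in periods $x$ and $y+1$ satisfy $F(x)>\pi'>F(y+1)$. The difference $F(x)-F(y+1)$ is the height of the pieces of $F$ that end in the run, minus the height of those that start in it.

Summing over the runs, we find a piece $[a,b]$ of $F$ with $b\in A$ and $a\notin A$. It does not contain $Z$ and has $b>z_1$, so $a>z_0$. Therefore $G_0(a)\le\theta<G_0(b)$. The properties of $G-G_0$ now show that this piece is rising, although all rising pieces were removed. This proves the claim.

By (6), some rising piece $I=[a,b]$ has a window that is not contained in the open interval $(z_0-4\ell,z_0+4\ell)$. Let $D=b-a$. Since $G(b)>G(a)$, we have $\int_If_Z>\pi'D$.

*Case 1: for some integer $k\ge0$, the point $b+kD$ lies in the window and is at least $z_0+2\ell$.* The function $f-f_Z$ is nonincreasing to the right of $z_0$. By (5), each of the placements $I+D,\dots,I+kD$ therefore has $f_Z$-integral at least $\int_If_Z$. It follows that $G(b+kD)\ge G(b)>\theta$, and $(Z,b+kD)$ is the required ledge.

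*Case 2: there is no such $k$.* Then $b<z_0+2\ell$ and $D<2\ell$, and the window ends before $z_0+4\ell$. It must therefore contain $[z_0-4\ell,b]$.

Put $Z'=[z_0,b]$, which contains both $Z$ and $I$. Then $f_{Z'}\ge f_Z$, and $f-f_{Z'}$ is maximal on $I$. By (5), every placement $I'$ of this job satisfies
$$\int_{I'}f_{Z'}\ge\int_If_{Z'}>\pi'D .$$
Let $G_1$ be a primitive of $f_{Z'}-\pi'$, and let $v'$ minimize $G_1$ over the integers in $[z_0-4\ell,\,z_0-4\ell+D]$. From any integer $y\in Z'$, steps of length $D$ to the left reach this interval. Each step crosses a placement and so decreases $G_1$. Thus $G_1(y)\ge G_1(v')$, and piecewise linearity extends this to all $y\in Z'$.

Finally, $z_0-v'\ge4\ell-D>2\ell>|Z'|$. So $(Z',v')$ is a left ledge of level $\pi'$ and extent greater than $2\ell$.

The last assertion follows because an extent can double at most $\log T$ times. ∎

**Lemma 6 (One band of durations).** *For integers $d\ge1$ and $M\ge2$, the pieces with durations in $[d,Md)$ contribute at most $8M+10\Lambda$ to any period.*

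*Proof.* Consider the pieces in this band that cover period $t$. Put $m=Md$ and $Z=[t-m,t+m]$. All these pieces lie strictly inside $Z$, so they count in $f_Z$. By (6), those whose windows lie in $[t-4m,t+4m]$ have total height at most $8m/d=8M$.

Let $Y$ be the total height of the others, and assume $Y>0$. By symmetry, suppose that those among them with midpoint at least $t-\frac12$ have height at least $Y/2$. In this group choose the piece $I$ that ends first. Every piece of the group covers the right half of $I$, so $\int_If_Z\ge Y|I|/4$. Since $f-f_Z$ is maximal on $I$, condition (5) gives the same lower bound for every placement of that job.

The job's window contains $[t+m,t+4m]$ or $[t-4m,t-m]$. In the first case, this interval contains disjoint placements of total length at least $2m$. Hence, for all $y\in Z$,
$$\int_y^{t+4m}f_Z\ge\frac{Ym}2\ge\frac Y{10}\,(t+4m-y).$$
So $(Z,t+4m)$ is a right ledge of level $Y/10$. The second case gives a left ledge in the same way. Lemma 5 yields $Y\le10\Lambda$. ∎

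For $T\ge4$, take $M=\lceil\log T\rceil$ and apply Lemma 6 with $d=1,M,M^2,\dots$ This gives
$$\|f\|_\infty\le(8M+10\Lambda)\Big(1+\frac{\log T}{\log M}\Big)=O\Big(\frac{\log^2T}{\log\log T}\Big).$$

*2) Lower bound: the instance.* We allow negative times and translate at the end. For an integer $h\ge2$, put $N=\lfloor h/\log h\rfloor$ and
$$a_n=(8h)^{2(N-n)},\qquad b_n=8h\,a_n,\qquad a=a_0,\qquad D_i=64^{\,2h+1-i}\,ha,$$
for $0\le n\le N$ and $1\le i\le2h+1$. Let $\sigma_i=(-1)^i$, where multiplying an interval by $-1$ reflects it about 0. Each flexible job below has a *home* placement, which also fixes its duration.

- For $1\le i\le2h$, *outer job* $i$ has power 1, window $\sigma_i[-3D_i,D_i]$, and home $\sigma_i[-a,D_i]$.
- For $1\le i\le2h$, *filler* $i$ is an inflexible job of power 2 on $\sigma_i[-3D_i,-D_{i+1}]$.
- For $1\le n\le N$, *inner group* $n$ consists of $h-1$ jobs of power 1, each with window $[a-a_{n-1},a+b_n]$ and home $[a-a_n,a+b_n]$.

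The fillers are pairwise disjoint and avoid $(-2a,2a)$. Inner group $n$ has energy at most $2hb_n=a_{n-1}/4$.

There is an integral schedule of peak 3. Put outer job $i$ at the end of its window opposite to its home, where it lies inside filler $i$. Run the jobs of group $n$ one after another, starting at $a-a_{n-1}$. They finish before $a-a_n$, so different groups do not meet.

Now let $f$ be the load with every flexible job at home. On $[a-1,a]$ it equals
$$2h+N(h-1)=\Omega(h^2/\log h).$$
The instance fits in a horizon of length $6D_1\le2^{22h}$. Taking $h=\lfloor(\log T)/22\rfloor$ proves the lower bound, provided that $f$ satisfies (5).

*3) Lower bound: optimality.* Each home $I$ lies at one end of its window $W$. It suffices to find, for each flexible job, a number $\mu$ such that:

(i) $f\ge\mu$ on $W$, with equality on the half of $I$ at that end of $W$;

(ii) $\int_I(f-\mu)\le|I|/4$;

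(iii) $f\ge\mu+1$ at the points of $W$ farther than $|I|/4$ from $I$.

Indeed, a shift by $x\le|I|/2$ removes exactly $\mu x$ from the integral and adds at least $\mu x$. After a larger shift, (iii) applies on a quarter of the placement. Its integral is then at least $(\mu+\frac14)|I|\ge\int_If$.

For outer job $i$, reflect so that $I=[-a,D_i]$, and take $\mu=\lceil i/2\rceil$. The $\mu$ outer jobs of the same parity and index at most $i$ cover $I$. The $\lfloor i/2\rfloor$ earlier outer jobs of the other parity cover $[-3D_i,a]$. If $i$ is odd, job $i+1$ also covers $[-D_{i+1},a]$. Filler $i$ adds 2 on $[-3D_i,-D_{i+1}]$. This proves (iii) and shows that $f\ge\mu$ on $W$.

Fillers of index at most $i$ avoid the interior of $I$. The load above $\mu$ on $I$ therefore comes from three sources:

- earlier outer jobs of the other parity, with energy at most $2ha\le2D_{i+1}$ in $I$;
- later outer jobs and fillers, with energy at most $\sum_{k>i}8D_k\le9D_{i+1}$;
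- inner jobs, with energy at most $a\le D_{i+1}$.

All of this load lies to the left of $3D_{i+1}$, hence outside the right half of $I$. Its energy is at most $12D_{i+1}<|I|/4$. So (i) and (ii) hold.

For a job of inner group $n$, take $\mu=h+n(h-1)$. On its window, the outer jobs contribute $2h$ to the left of $a$ and $h$ to the right. The earlier groups contribute $(n-1)(h-1)$ throughout. Thus $f=\mu+1$ on $W\setminus I$ and $f\ge\mu$ on $I$.

The load above $\mu$ on $I$ consists of height $h$ on $[a-a_n,a]$ together with the later groups. It lies to the left of $a+a_n$, hence outside the right half of $I$. Its energy is at most $(h+1)a_n\le b_n/4$. So (i)–(iii) hold, and $f=L^{\mathrm Q}$. ∎

## Appendix B: Proofs for Section V

**Proof of Theorem 4.** The proofs of Lemmas 2–4, Theorem 1, and Corollary 1 use only that the placements of a job are intervals of equal length. The lower bound is the case $\kappa=2$ of the construction in the proof of Theorem 2. ∎

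**Proof of Theorem 5.** Let $f=L^{\mathrm Q}$, and let $f^*(t)$ be the supremum of the averages of $f$ over intervals containing $t$. The Hardy–Littlewood maximal theorem [15] gives $\|f^*\|_q\le\frac{2q}{q-1}\|f\|_q$.

Fix $\lambda>0$. By Lemma 2, the pieces that cover a period with $f\le\lambda$ have load at most $2\lambda$. Every other piece has an $f$-average above $\lambda$. By (5), so does every placement of its job. In any schedule, that job therefore lies inside $\{f^*>\lambda\}$. Consequently,
$$\int(f-2\lambda)_+\le\int_{\{f^*>\lambda\}}L .$$
Multiply by $(q-1)\lambda^{q-2}$ and integrate over $\lambda>0$. With Hölder's inequality, this gives
$$\frac{2^{1-q}}q\|f\|_q^q\le\int L\,(f^*)^{q-1}\le\|L\|_q\Big(\frac{2q}{q-1}\Big)^{q-1}\|f\|_q^{q-1}.$$
The claim follows from $(q/(q-1))^{q-1}\le e$. ∎
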